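\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\wt}{\widetilde}
\title{A Condition-Number-Free Quantum Algorithm for Semidefinite Programming via Sublinear Newton Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study semidefinite programs (SDPs) with $m$ constraints and an $n\times n$ variable. The constraint matrices are preprocessed into QRAM in polynomial time, and the objective and right-hand side arrive later. All our quantum algorithms have classical output and depend polylogarithmically on the accuracy.

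We solve a Newton system in time sublinear in the input size $mn^2$ whenever $n^{1/4}<m<n^{8/5}$, with only polylogarithmic dependence on condition numbers. This gives a solver for general SDPs that is polynomially faster than the published classical ones for $n^{1/2}<m<n^{16/9}$. For well-conditioned SDPs with $m=\Theta(n^2)$ the whole solve is sublinear, taking time $n^{3+\gamma}$ for any $\gamma>0$. Huang, Jiang, Song, Tao and Zhang claimed time $n^{3.5}$ in this case using the standard QRAM data structure. We show that this data structure requires $\Omega(n^4)$ queries.
\end{abstract}

\section{Introduction}

\begin{definition}[Semidefinite programming]
Let $C,A_1,\dots,A_m\in\R^{n\times n}$ be symmetric, with the $A_i$ linearly independent, and let $b\in\R^m$. Write $A(y)=\sum_i y_iA_i$. The primal and dual programs are
\[
\max\{\langle C,X\rangle:\langle A_i,X\rangle=b_i\ \forall i,\ X\succeq0\},\qquad
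\min\{b^\top y:S(y):=A(y)-C\succeq0\}.
\]
\end{definition}

The input has $mn^2$ entries. Below, $O^*$ hides polylogarithmic factors and a factor $n^\gamma$, for an arbitrarily small constant $\gamma>0$. The fastest published high-accuracy algorithms for $\sqrt n\le m\le n^2$ are classical and due to Song and Zhang \cite{sz26b}:
\begin{itemize}
\item $O^*(mn^{9/4})$ for $m\le n$, and $O^*(m^{5/4}n^2)$ for $n\le m\le n^{3/2}$;
\item $O^*(\min\{\sqrt n\,m^{9/4},\,mn^{5/2}\})$ for $m\ge n^{3/2}$.
\end{itemize}

Huang, Jiang, Song, Tao and Zhang \cite{hjstz22b} asked for a quantum second-order method with $\log(1/\epsilon)$ dependence. They assumed that the input is already in a QRAM data structure, and their bound is polynomial in three condition numbers. One of these, that of the slack matrix, diverges as $\epsilon\to0$ whenever the optimal slack is singular and nonzero. They suggested that current quantum techniques cannot avoid a dependence on condition numbers. This leaves the following question.
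\begin{center}
\emph{Can a quantum computer with QRAM access to the constraints speed up high-accuracy SDP solving, however badly the instance is conditioned?}
\end{center}

We show that it can, if the data structure is changed. We preprocess $A_1,\dots,A_m$ once, classically and in polynomial time. Running times are measured from the arrival of $b$ and $C$. Let $\A$ be the $m\times n^2$ matrix with rows $\vect(A_i)$, let $H(S)=\A(S^{-1}\otimes S^{-1})\A^\top$, and put
\[
\T_1=n^{9/4}+m^2+\sqrt m\,n^2,\qquad \T_2=\T_1+m^{9/4}+m^{31/24}n^{3/2}.
\]

\begin{theorem}[Informal version of Theorem~\ref{thm:newton}]\label{thm:i1}
Given any $S\succ0$ and $g\in\R^m$, a quantum algorithm outputs $H(S)^{-1}g$ to high accuracy in time $O^*(\T_2)$.
\end{theorem}

This is polynomially below $mn^2$ when $m=n^\mu$ with $1/4<\mu<8/5$. That is exactly the range in which the known algorithms for inverting $S$ and an explicit $m\times m$ matrix are sublinear.

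\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:i2}
A quantum algorithm solves a general SDP to accuracy $\epsilon$ in time $O^*(\sqrt{n\T_1\T_2})$. For $n^{12/19}\le m\le n^{4/3}$ this is $O^*(m^{43/48}n^{9/4})$.
\end{theorem}

In both theorems, $1/\epsilon$ and all condition numbers appear only inside logarithms. The next theorem uses a parameter $\kappa$ that is polynomially bounded by the condition numbers of \cite{hjstz22b}, and that can stay constant when those diverge.

\begin{theorem}[Informal version of Theorem~\ref{thm:well}]\label{thm:i3}
A quantum algorithm solves an SDP to accuracy $\epsilon$ in time $O^*(\sqrt m\,n^2+\kappa^6n^{11/4})$.
\end{theorem}

These results have two limitations. The exponent of the preprocessing time is large and grows as $\gamma\to0$, so the gain is for many programs sharing their constraint matrices. Also, Theorem~\ref{thm:i2} is not sublinear; we obtain a sublinear complete solve only with $\kappa$.

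\section{Quantum barriers in existing algorithms}\label{sec:barrier}

\paragraph{Cancellation.} The gradient of the barrier objective is $\eta b-\A\vect(S^{-1})$. Near the central path its two terms almost cancel. Tomography gives an error that is small relative to each term, whereas the robust framework of \cite{hjstz22a} needs an error that is small relative to their difference. The gradient lemma of \cite{hjstz22b} treats these two scales as comparable. This cannot be repaired with the data structure of \cite{kp17}: Theorem~\ref{thm:lower} gives an $\Omega(n^4)$ lower bound on instances whose condition numbers are constant along the central path.

\paragraph{Conditioning.} A quantum linear system solver pays polynomially for the condition number of $H(S)$. A preconditioner would remove this cost, but computing one classically reads the whole input.

\paragraph{Number of steps.} Short-step methods use $\sqrt n$ different Hessians per doubling of $\eta$. Even a sublinear cost for each is too much to beat \cite{sz26b}.

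\section{Related work}

Table~\ref{tab} compares running times. Earlier quantum interior point methods for SDP \cite{kp20,antz21,mast23} depend polynomially on a condition number. Apers and Gribling \cite{ag23} avoid this for tall linear programs by spectrally approximating the Hessian.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|c|c|}\hline
\textbf{Reference}&\textbf{Instances}&$m=n$&$m=n^{4/3}$&$m=n^{3/2}$&$m=n^2$\\\hline
Input size&&3&3.334&3.5&4\\\hline
\cite{jklps20}, classical&general&3.5&3.834&4&5\\
\cite{sz26b}, classical&general&3.25&3.667&3.875&4.5\\
Theorem~\ref{thm:i2}&general&3.146&3.445&3.719&4.75\\\hline
\cite{hjstz22b}, as claimed&well-conditioned&3&3&3&3.5\\
Theorem~\ref{thm:i3}&well-conditioned&2.75&2.75&2.75&3\\\hline
\end{tabular}
\caption{Exponents of $n$, rounded up, with matrix multiplication exponent $9/4$. The quantum rows exclude the time to build the data structure. The classical rows use no preprocessing.}\label{tab}
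\end{table}

Our data structure rests on OpenAI's solution of the unitary synthesis problem \cite{oai26a}. From there we take the idea of feeding outputs back into inputs through random phases, erasing the input label in the Fourier basis, and calling one smaller unitary. That construction uses an oracle with an unrestricted truth table, and \cite{lin26} evaluates such an oracle in time cubic in the dimension per query. We need polynomial-size tables, so we prove a block version in Section~\ref{sec:quantum}.

Several other ingredients have precedents. Running a data structure inside a bilinear algorithm is similar to the lifting of \cite{anv27}. Treating a few directions exactly and sampling the others appears in \cite{sz26b}. Our chain of regularized Hessians follows \cite{klmms14}. The divergence in Section~\ref{sec:long} is used by Permenter \cite{p23}, and operator splitting along the central path by \cite{lmyz21}. Restarting under a growth condition is standard \cite{ra20}.

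\section{Our quantum technique}

\begin{algorithm}[ht]
\caption{Informal version of the solver in Theorem~\ref{thm:main}}
\begin{algorithmic}[1]
\State $S\gets S(y_0)$, $\eta\gets\eta_0$, $\theta\gets\min\{1,\sqrt{\T_2/(n\T_1)}\}$
\While{$\eta<2n/\epsilon$}
\State $\eta\gets(1+\theta)\eta$, $S\gets S/\sqrt{1+\theta}$
\For{$O(\log n)$ rounds}
\State Compute a preconditioner for $H(S)$\Comment{$O^*(\T_2)$}
\State Update $S$ using $O(1+n\theta^2)$ systems in $H(S)$\Comment{$O^*(\T_1)$ each}
\EndFor
\EndWhile
\State Recover $y$ and $X$ from $S$
\end{algorithmic}
\end{algorithm}

\paragraph{Cancellation barrier.} We compute products with $\A$ exactly. Modulo a small prime, a $K\times K$ matrix has an integer representative of spectral norm $\wt O(\sqrt K)$. If this representative can be applied at the scale of its spectral norm, then tomography recovers a product to the nearest integer in about $K^{3/2}$ steps.

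\paragraph{Conditioning barrier.} We show that $H(S)$ is determined up to a constant factor by the vectors $A_ih$ for $\wt O(\sqrt m)$ test vectors $h$. These are computed in one batch, by placing exact quantum products at the leaves of a fast matrix multiplication algorithm.

\paragraph{Step barrier.} A step $k$ times longer than a short step needs only $O(\log n)$ Hessians and $\wt O(k^2)$ solves with them. Balancing $\T_2$ against $k^2\T_1$ gives Theorem~\ref{thm:i2}.

\section{Preliminary}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_H^2=x^\top Hx$, and $\kappa(M)$ for the condition number of $M$. Let $y_\eta$ minimize $\eta b^\top y-\log\det S(y)$, and put
\[
S_\eta=S(y_\eta),\qquad X_\eta=S_\eta^{-1}/\eta,\qquad H_\eta=H(S_\eta).
\]
Then $X_\eta$ is primal feasible and $\|\eta b\|_{H_\eta^{-1}}\le\sqrt n$. Call $y$ \emph{$(\eta,\delta)$-central} if $\|y-y_\eta\|_{H_\eta}\le\delta$. As in the robust framework of \cite{hjstz22a}, the input includes an $(\eta_0,1/10)$-central point $y_0$; see Remark~\ref{rem:init}.

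An \emph{$\epsilon$-solution} is a pair $(y,X)$ with
\[
S(y)\succ0,\quad b^\top y\le\mathrm{OPT}+\epsilon,\quad X\succ0,\quad\langle X,S(y)\rangle\le\epsilon,\quad\|\A\vect(X)-b\|\le\epsilon.
\]
Suppose $y$ is $(\eta,\delta)$-central with $\eta\ge2n/\epsilon$ and $\delta\le1/10$, and let $X=S(y)^{-1}/\eta$. The optimality gap is at most $(n+\delta\sqrt n)/\eta$, and the primal residual is at most $2\delta\|\A\|\|X_\eta\|$. So $(y,X)$ is an $\epsilon$-solution once $\delta$ is small enough.

\paragraph{Model.} Classical arithmetic has unit cost. Elementary gates and QRAM operations cost $\wt O(1)$, including the indexed swaps used by the tomography algorithm that \cite{hjstz22b} also uses. The logarithms hidden by $\wt O$ and $O^*$ are of $n$, $1/\epsilon$, $1/\eta_0$, $\kappa(\A)$, the condition number of the given or initial slack, and the magnitudes of the input numbers. Numbers passed to a quantum subroutine are rounded to $L=\wt O(1)$ bits, and a bound on $L$ is fixed at preprocessing time. The resulting errors are amplified only polynomially, so we mostly omit them. All guarantees hold with high probability.

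\begin{theorem}[\cite{oai26b,u26,abz26}]\label{thm:mm}
For $s\ge1/2$, a product of shape $n\times n^s\times n$, in any order, has a bilinear algorithm over $\mathbb Q$ with $n^{1+s+1/(4s)+o(1)}$ operations.
\end{theorem}

Hence inversion, Cholesky and QR factorization, and high-accuracy diagonalization \cite{bgks23} take time $O^*(n^{9/4})$. We also use that an $\ell$-Lipschitz scalar function, applied to symmetric matrices, is $\ell$-Lipschitz in the Frobenius norm.

\begin{theorem}[Halpern iteration, \cite{l21}]\label{thm:halpern}
Let $N$ be nonexpansive with fixed point $W^*$, and let $W_{j+1}=\frac1{j+2}W_0+\frac{j+1}{j+2}N(W_j)$. Then $\|W_j-W^*\|\le\|W_0-W^*\|$ and $\|W_j-N(W_j)\|\le2\|W_0-W^*\|/(j+1)$.
\end{theorem}

\begin{theorem}[Inexact acceleration, \cite{a08}]\label{thm:agd}
Let $F$ be convex with $\ell$-Lipschitz gradient. With $T$ gradient evaluations of error at most $\beta$, one can minimize $F$ over a ball of radius $D$ to within $O(\ell D^2/T^2+\beta D)$.
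\end{theorem}

\begin{theorem}[\cite{t12,c16}]\label{thm:conc}
For matrices of dimension $\mathrm{poly}(n)$, the following hold with high probability.
\begin{enumerate}
\item If $M=\sum_jg_jM_j$ with independent random signs $g_j$, then $\|M\|^2=O(\log n)\max\{\|\E MM^\top\|,\|\E M^\top M\|\}$.
\item Let $Y\succeq0$ be random with $\|\E Y\|=O(1)$ and $\|Y\|\le\beta$. The average of $O(\beta\log n)$ independent copies is within any fixed constant of $\E Y$.
\item From $Z\in\R^{N\times m}$ one can compute in time $\wt O(Nm)$ a matrix $Z'$ with $\wt O(m)$ rows such that $\frac45Z^\top Z\preceq Z'^\top Z'\preceq\frac65Z^\top Z$.
\end{enumerate}
\end{theorem}

By truncation, it suffices in part 2 that $\|Y\|\le\beta$ with high probability and $\|Y\|\le\mathrm{poly}(n)$ always.

\section{Long steps with a fixed Hessian}\label{sec:long}

For $S,S'\succ0$ let $\Delta(S,S')=\tr(S^{-1}S')+\tr(S'^{-1}S)-2n$. This quantity is nonnegative and invariant under congruence.

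\begin{lemma}\label{lem:path}
For $\rho>0$ we have $\Delta(S_\eta/\sqrt\rho,S_{\rho\eta})=n(\sqrt\rho+1/\sqrt\rho-2)$.
\end{lemma}
\begin{proof}
Feasibility gives $\langle X_\eta-X_{\rho\eta},S_\eta-S_{\rho\eta}\rangle=0$, that is,
\begin{equation}\label{eq:path}
\rho\,\tr(S_\eta^{-1}S_{\rho\eta})+\tr(S_{\rho\eta}^{-1}S_\eta)=n(1+\rho).
\end{equation}
Divide by $\sqrt\rho$.
\end{proof}

\begin{lemma}[Halving the divergence]\label{lem:long}
Let $S_0\succ0$, not necessarily feasible, satisfy $\Delta(S_0,S_\eta)\le D$. We can compute $S_1\succ0$ with $\Delta(S_1,S_\eta)\le D/2$ in $O(1+D)$ iterations. Each iteration solves one system in $H(S_0)$, and uses $O(1)$ products with $\A$ or $\A^\top$ and $O^*(n^{9/4})$ further operations.
\end{lemma}
\begin{proof}
Choose $\Phi$ with $\Phi S_0\Phi^\top=I$, and let $\B(y)=\Phi A(y)\Phi^\top$. Then $\B^*\B=H(S_0)$, and $\Pi=\B H(S_0)^{-1}\B^*$ is the orthogonal projection onto the range of $\B$. Put $\Pi^\perp=I-\Pi$, $S^*=\Phi S_\eta\Phi^\top$, $X^*=(S^*)^{-1}$ and $W^*=S^*-X^*$.

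For symmetric $W$, let $M=\sqrt{W^2+4I}$, $S=(M+W)/2$ and $X=(M-W)/2$. Then $S\succ0$, $SX=I$ and $S-X=W$. At $W^*$ these matrices are $M^*=S^*+X^*$, $S^*$ and $X^*$. Define
\[
R(W)=\Pi^\perp(S-S^*)-\Pi(X-X^*).
\]
Let $C'=\Phi C\Phi^\top$. Since $S^*+C'$ lies in the range of $\B$ and $\B^*X^*=\eta b$,
\[
R(W)=S+C'-\B H(S_0)^{-1}\bigl(\B^*(S+C'+X)-\eta b\bigr).
\]
So $R$ can be evaluated at the stated cost. Moreover,
\[
N(W):=W-2R(W)=W^*-(\Pi^\perp-\Pi)(M-M^*).
\]
The map $W\mapsto M$ is $1$-Lipschitz and $\Pi^\perp-\Pi$ is an isometry. Thus $N$ is nonexpansive and fixes $W^*$.

Let $\sigma=S-S^*$ and $\xi=X-X^*$. We have $\sigma-\xi=W-W^*$, $\Pi^\perp\sigma=\Pi^\perp R$ and $\Pi\xi=-\Pi R$. Splitting the inner product along $\Pi$ gives
\begin{equation}\label{eq:div}
\Delta(S,S^*)=-\langle\sigma,\xi\rangle=\langle R,W-W^*\rangle-\|R\|_F^2\le\|R\|_F\|W-W^*\|_F.
\end{equation}
Let $z_i$ be the eigenvalues of $S^*$ and $d_i=z_i+1/z_i-2\ge0$. Then $\sum_id_i\le D$, so $\|W^*\|_F^2=\sum_id_i(d_i+4)\le D(D+4)$.

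Run the Halpern iteration from $W_0=0$. By Theorem~\ref{thm:halpern} and \eqref{eq:div}, the divergence after $j$ steps is at most $D(D+4)/(j+1)$. Take $j=\lceil4(D+4)\rceil$ and return $S_1=\Phi^{-1}S\Phi^{-\top}$. Evaluation errors only add up, because $N$ is nonexpansive. So high-accuracy solves keep the divergence below $D/2$.
\end{proof}

\section{Quantum tools}\label{sec:quantum}

\subsection{Storing a unitary in QRAM}

\begin{theorem}\label{thm:unitary}
Fix $\gamma>0$. Any $N\times N$ unitary can be preprocessed in time $\mathrm{poly}(N,\log(1/\delta))$ so that it, its inverse and their controlled versions can be applied to error $\delta$ in time $N^\gamma\,\mathrm{polylog}(N/\delta)$.
\end{theorem}

Pad to $N=2^t$. Fix a large constant $w$, suppose $t\ge3w$, and put $k=2^w$ and $d=N/k$. Let $\HH=\CC^d$ be the last $t-w$ qubits. All other qubits, including ancillas, are \emph{controls}. We use circuits with two kinds of gates:
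\begin{itemize}
\item a \emph{local gate} is any unitary on the controls;
\item a \emph{call} is $\sum_r|r\rangle\langle r|\otimes W_r$, where $W_r$ acts on $\HH$ and one fixed control, and $r$ ranges over the values of the other controls.
\end{itemize}
A map is \emph{encoded} if it is the block of such a circuit in which the ancillas start and end at zero. Taking products adds the numbers of calls and of controls. A direct sum or convex combination of $R$ encoded maps needs only the maximum number of calls and $\lceil\log R\rceil$ further controls. Blocks below are operators on $\HH$ or a subspace of it, extended by zero.

\begin{lemma}\label{lem:row}
A contraction $\CC^k\otimes\HH\to\CC^R\otimes\HH$ with at most one nonzero block in each block row is encoded with $O(\log R)$ calls and $O(\log(kR))$ controls.
\end{lemma}
\begin{proof}
Every isometry $\HH\to(\CC^2)^{\otimes h}\otimes\HH$ takes $h$ calls. Indeed, write its two halves as $J_0T_0$ and $J_1T_1$ with $J_0,J_1$ isometries, apply the isometry $\binom{T_0}{T_1}$, and recurse controlled on the new qubit. Complete each block column $a$ to an isometry using a flag qubit, and apply it controlled on $a$. On the unflagged part the row index determines $a$, so a local gate erases $a$.
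\end{proof}

\begin{lemma}[Shrinking the blocks]\label{lem:shrink}
Let $g$ be a power of two with $g^2\le k$, let $2g\le d'\le d$, and put $e=\lfloor d'/(2g)\rfloor$. Let $U$ be unitary on $\CC^k\otimes\CC^{d'}$. There are $2k^4$ unitaries $V_\omega$ on $\CC^k\otimes\CC^{d'-e}$, and contractions $\mathcal E,\mathcal F$ encoded with $O(w)$ calls and controls, such that
\[
\Bigl\|\mathcal F^*\Bigl(\bigoplus_\omega V_\omega\Bigr)\mathcal E-U\Bigr\|=O(g^{-3/2}),
\]
with an absolute constant.
\end{lemma}
\begin{proof}
\emph{Construction.} Fix orthogonal subspaces $\mathcal K_1,\dots,\mathcal K_g\subset\CC^{d'}$ of dimension $2e$. From a seed of $3w$ bits, draw uniform pairs $(i_a,j_a)\in[g]^2$ for $a\in[k]$ that are $3$-wise independent.

Let $q_a$ be $U^*$ composed with a fixed isometry $\CC^e\to|a\rangle\otimes\mathcal K_{i_a}$. Let $p_a:\CC^e\to|a\rangle\otimes\mathcal K_{j_a}$ be an isometry with $q_a^*p_a=0$, depending only on $a,i_a,j_a$. It exists by counting dimensions. Draw a uniform $2k$-th root of unity $\zeta$ and multiply $p_a$ by $\zeta^a$. The index $\omega$ consists of the seed and $\zeta$.

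The matrices $p=[p_1\cdots p_k]$ and $q=[q_1\cdots q_k]$ are isometries. Put $P=pp^*$ and $Q=qq^*$. Both $P$ and $UQU^*$ are block diagonal and independent of $\zeta$. Choose block diagonal maps $J,J'$ onto $\CC^k\otimes\CC^{d'-e}$, independent of $\zeta$, with $J^*J=I-P$ and $J'^*J'=I-UQU^*$. Set
\[
E_\omega=J(I+qp^*),\qquad F_\omega=J'U(I+pq^*)U^*,
\]
and let $V_\omega$ be a unitary polar factor of $J'U(I+pq^*)J^*$. Let $\mathcal E$ and $\mathcal F$ stack the $E_\omega$ and the $F_\omega$, divided by $\sqrt{2k^4}$.

\emph{Encoding.} As a function of $\zeta$, the map $E_\omega$ has Fourier coefficient $J$ at frequency $0$. At frequency $-a$ its coefficient is $Jq_ap_a^*$ up to the phase, and this reads only block $a$. So after a local Fourier transform, $\mathcal E$ has at most one nonzero block per row. It is a contraction because $\|Jx\|^2+\sum_a\|p_a^*x\|^2=\|x\|^2$. The same holds for $\mathcal F$, and Lemma~\ref{lem:row} applies.

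\emph{Algebra.} Write $Y\equiv Y'$ if $Y-Y'$ is a sum of $O(1)$ terms $uZDv^*$, where $u,v\in\{p,q\}$, $D\in\{p^*q,q^*p\}$ and $\|Z\|=O(1)$. This relation is preserved by multiplication on either side by $pp^*$, $pq^*$, $qp^*$ or $qq^*$. Hence polynomials in these four operators may be evaluated as if $p^*q=0$. Put
\[
G=U^*J'^*V_\omega J,\qquad G_0=(I-Q)(I+pq^*)(I-P)\equiv I-P-Q+pq^*.
\]
Then $K:=I-P-G_0^*G_0\equiv0$ and $K':=I-Q-G_0G_0^*\equiv0$. The map $G$ is a polar factor of $G_0$, from the range of $I-P$ onto that of $I-Q$. Apply the identity
\[
1=s+\tfrac12s(1-s^2)+(1-s^2)^2\frac{s+2}{2(1+s)^2}\qquad(s\ge0)
\]
to the singular values of $G_0$. This gives $G=G_0+\frac12G_0K+K'\Xi K$ with $\|\Xi\|\le1$, so $G\equiv G_0$. Therefore
\[
U^*F_\omega^*V_\omega E_\omega=(I+qp^*)G(I+qp^*)\equiv I+pq^*+qp^*.
\]
The right side averages to $I$ over $\zeta$.

\emph{Error terms.} Let $\Pi_a^p$ project onto block $a$, and let $\Pi_a^q=U^*\Pi_a^pU$. For $u\in\{p,q\}$ we have $\E u_au_a^*\preceq\Pi_a^u/g$. Hence $\E\|u^*x\|^2\le1/g$ for every unit vector $x$.

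Write $D=u^*u'$ with $\{u,u'\}=\{p,q\}$. Put $\xi_a=u_a'v_a^*x$ and $\xi=\sum_a\xi_a$. The $\xi_a$ are orthogonal and $u_a^*\xi_a=0$. By $3$-wise independence,
\[
\E\|Dv^*x\|^2=\sum_a\E\|u_a^*(\xi-\xi_a)\|^2\le\frac1g\sum_a\E\|\Pi_a^u(\xi-\xi_a)\|^2\le\frac4g\E\|\xi\|^2\le\frac4{g^2}.
\]
By Cauchy--Schwarz, the expectation of each error term has norm $O(g^{-1/2}\cdot g^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unitary}]
Take $g=\Theta(w^2)$ with a large constant. Apply Lemma~\ref{lem:shrink} to $U$, then to every $V_\omega$, and so on, until the block size is at most $d/k$. Each level shrinks it by a factor of at most $1-1/(4g)$, so there are $O(gw)$ levels. The remaining unitaries fit inside $\HH$ and take $O(w)$ calls, including swaps. The errors sum to $O(w/\sqrt g)\le1/2$. Thus every unitary is within $1/2$ of a map encoded with $O(w^4)$ calls and controls. So is every contraction, since it is the mean of two unitaries.

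Applying this $w$ times to the rescaled residual gives
\[
U=\sum_{j<w}2^{-j}\wt U_j+R,\qquad\|R\|\le1/k,
\]
with each $\wt U_j$ encoded. Split $R$ into its $k$ cyclic block diagonals $R_s$. Each $kR_s$ is encoded by Lemma~\ref{lem:row}. So $U$ is a positive combination of encoded maps with total weight below $3<1/\sin(\pi/10)$. Hence $\sin(\pi/10)U$ is encoded. Two rounds of oblivious amplitude amplification \cite{gslw19} now implement $U$ exactly, with the ancillas restored, using $O(w^4)$ calls and controls.

Each call selects one of $2^{O(w^4)}$ unitaries on $t-w+1$ qubits. Recurse on all of them with a common circuit shape, stopping below $3w$ qubits. The final circuit has $O(w^4)^{t/(w-1)+1}$ gates, which is $O(N^\gamma)$ for large $w$. Each gate acts on $O_w(1)$ qubits, and its angles are read from QRAM at an address given by the earlier controls. There are $N^{O(w^3)}$ table entries.

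Every choice above comes from a singular value decomposition of a matrix of norm $O(1)$. The proof uses only the identities that these choices satisfy, and never their uniqueness. So backward stable decompositions with $O(\log(N/\delta))$ bits suffice, and preprocessing takes polynomial time.
\end{proof}

\subsection{Retrieving products}

\begin{theorem}[Tomography, \cite{acgn22}]\label{thm:tomo}
Suppose $U|0\rangle=x\in\R^N$. With $\wt O(\sqrt N/\delta)$ controlled uses of $U$ and $U^{-1}$, and $\wt O(N+\sqrt N/\delta)$ other operations, one obtains $x$ to entrywise error $\delta$.
\end{theorem}

\begin{lemma}\label{lem:product}
Let $M$ have $L$-bit entries and dimensions $K\le N\le\mathrm{poly}(n)$, in either order. After polynomial preprocessing, given $v$, we can output
\begin{enumerate}
\item $Mv$ to error $\delta\|M\|\|v\|$, in time $O^*(N/\delta)$;
\item $Mv$ exactly, in time $O^*(N\sqrt K)$, if $v$ has $L$-bit entries.
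\end{enumerate}
\end{lemma}
\begin{proof}
Store an orthogonal dilation of $M/\|M\|$ using Theorem~\ref{thm:unitary}, and load $v$ into the structure of \cite{kp17}. Part 1 is Theorem~\ref{thm:tomo} with entrywise error $\delta/\sqrt N$.

For part 2, scale to integers and cut $M$ into $K\times K$ blocks. By the Chinese remainder theorem it suffices to multiply each block modulo all primes $p=O(L+\log K)$. Independently replace each residue $r\in\{0,\dots,p-1\}$ by $r-p$ with probability $r/p$. The resulting matrix $M_p$ has independent mean-zero entries. So $\|M_p\|=\wt O(p\sqrt K)$ with high probability, which we check during preprocessing. The reduced vector $v_p$ has norm at most $p\sqrt K$. Tomography with entrywise error $1/(3\|M_p\|\|v_p\|)$, followed by rounding, gives the integer vector $M_pv_p$. This takes time $O^*(p^2K^{3/2})$ per block.
\end{proof}

\section{Quantum second-order SDP solver}

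\subsection{Slack matrix and gradient}

By Lemma~\ref{lem:product}, one exact product with $\A$ or $\A^\top$ takes time $O^*(\sqrt m\,n^2)$. This gives the slack matrix and the gradient. For the Hessian we also need the following batched product.

\begin{lemma}\label{lem:slice}
After polynomial preprocessing, given $r=\wt O(\sqrt m)$ vectors $h_s\in\R^n$, we can compute all $A_ih_s$ exactly in time $O^*(m^{31/24}n^{3/2})$.
\end{lemma}
\begin{proof}
Let $k=\lceil\sqrt m\rceil\le n$ and $K=\lceil n/k\rceil$. Stack the $A_i$ vertically and pad with zeros, obtaining a $k^3\times k$ matrix of $K\times K$ blocks. View $k$ query vectors as a $k\times k$ matrix whose entries are vectors of length $K$.

Theorem~\ref{thm:mm} with $s=3$ multiplies these two matrices in $O^*(k^{49/12})$ operations. Each multiplication applies a fixed linear combination of blocks to a linear combination of vectors. The fixed combinations do not depend on the query, so we preprocess them all. They need only $O(\log n)$ extra bits, since the bilinear algorithm is a power of a fixed one. Each multiplication costs $O^*(K^{3/2})$, and each addition of vectors costs $K$. The total is $O^*(k^{49/12}(n/k)^{3/2})=O^*(m^{31/24}n^{3/2})$ for each group of $k$ vectors.
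\end{proof}

\subsection{Hessian}

\begin{lemma}[Improving a preconditioner]\label{lem:hessian}
Let $S\succ0$ and $H=H(S)$. Given $\wt H$ with $H/20\preceq\wt H\preceq20H$, we can compute $\widehat H$ with $H/5\preceq\widehat H\preceq3H/2$ in time $O^*(\T_2)$.
\end{lemma}
\begin{proof}
Let $\Phi S\Phi^\top=I$ and $\B(y)=\Phi A(y)\Phi^\top$, so that $y^\top Hy=\|\B(y)\|_F^2$. Choose $Y$ with $YY^\top=\wt H^{-1}$. The matrices $B_i=\B(Ye_i)$ have Gram matrix $\Gamma=Y^\top HY$, with $I/20\preceq\Gamma\preceq20I$. Put $\Lambda=\sum_iB_i^2$ and $\lambda=\sqrt m$, and take $r=\Theta(\sqrt m\log^2n)$ with a large constant.

\emph{Heavy directions.} Draw independent sign vectors $\sigma_s\in\R^m$ and $g_s\in\R^n$, and let $x_s=\B(Y\sigma_s)g_s$ for $s\in[r]$. Then $\E x_sx_s^\top=\Lambda$. Since $\|\B(Y\sigma_s)\|_F^2\le20m$, Hoeffding's inequality gives $\|x_s\|^2=O(m\log n)$ with high probability. Apply Theorem~\ref{thm:conc}(2) to $x_sx_s^\top+\lambda I$, conjugated by $(\Lambda+\lambda I)^{-1/2}$. We get
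\[
\frac1r\sum_sx_sx_s^\top+\lambda I\succeq\frac12(\Lambda+\lambda I).
\]
Let $V$ have at most $r$ orthonormal columns whose span contains every $x_s$, and let $\Pi=I-VV^\top$. Multiplying by $\Pi$ on both sides gives $\Pi\Lambda\Pi\preceq\lambda I$.

\emph{Remaining directions.} Draw fresh sign vectors $g_s'$ and define $H'$ by
\[
y^\top H'y=\|\B(y)V\|_F^2+\frac1r\sum_s\|\Pi\B(y)\Pi g_s'\|^2.
\]
Its expectation is $\|\B(y)V\|_F^2+\|\Pi\B(y)\Pi\|_F^2$. This omits only the block $V^\top\B(y)\Pi$, whose transpose is counted. So $H/2\preceq\E H'\preceq H$.

In the coordinates given by $Y$, one sample contributes $M^\top M$, where $M$ has columns $\Pi B_i\Pi g_s'$. We have
\[
\E MM^\top=\sum_i\Pi B_i\Pi B_i\Pi\preceq\Pi\Lambda\Pi\preceq\lambda I,\qquad\E M^\top M\preceq\Gamma.
\]
Thus $\|M\|^2=O(\sqrt m\log n)$ by Theorem~\ref{thm:conc}(1). By part 2, the average is within $1/80$ of its mean. Hence $H/4\preceq H'\preceq5H/4$. Finally, $H'=Z^\top Z$ for a matrix $Z$ with $O(nr)$ rows, and part 3 gives $\widehat H$.

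\emph{Time.} We apply Lemma~\ref{lem:slice} to the vectors $\Phi^\top g_s$, and then to the vectors $\Phi^\top\Pi g_s'$ and the columns of $\Phi^\top V$. We multiply the $O(mr)$ resulting vectors by $\Phi$ or $\Pi\Phi$. Write $m=n^\mu$. For $\mu\le2/3$ this multiplication costs $O^*(n^{9/4})$. For $2/3\le\mu\le2$ its exponent is
\[
1+\frac{3\mu}2+\frac1{6\mu}\le\frac32+\frac{31\mu}{24},
\]
as one checks at the two endpoints, using convexity. All other steps cost $O^*(n^{9/4}+m^{9/4}+m^{3/2}n)=O^*(\T_2)$.
\end{proof}

\subsection{Newton systems}

\begin{theorem}\label{thm:newton}
After polynomial preprocessing of $A_1,\dots,A_m$, any given $S\succ0$ can be processed in time $O^*(\T_2)$. After that, for $H=H(S)$ and each given $g$, we can output $x$ with $\|x-H^{-1}g\|_H\le\epsilon\|H^{-1}g\|_H$ in time $O^*(\T_1)$.
\end{theorem}
\begin{proof}
If $S'\preceq S''\preceq2S'$, then $H(S')/4\preceq H(S'')\preceq H(S')$. Store $\A\A^\top$ during preprocessing. For $\lambda=\tr S$, the matrix $\lambda^{-2}\A\A^\top$ is within a factor $4$ of $H(S+\lambda I)$.

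Repeatedly halve $\lambda$ until $\lambda\le1/\tr(S^{-1})$, and then set it to zero. Each change alters the Hessian by a factor of at most $4$. An approximation within a factor $5$ therefore stays within a factor $20$, and Lemma~\ref{lem:hessian} restores it. After $O(\log(n\kappa(S)))$ rounds we have $\widehat H$ for $S$ itself, and we invert it.

The eigenvalues of $\widehat H^{-1}H$ lie in $[2/3,5]$. So the iteration $x\gets x+\frac15\widehat H^{-1}(g-Hx)$ contracts the error in the $H$-norm by a factor $13/15$. Each step evaluates $Hx=\A\vect(S^{-1}A(x)S^{-1})$ and applies $\widehat H^{-1}$, in time $O^*(\T_1)$.
\end{proof}

\subsection{Combine}

\begin{theorem}[Quantum SDP solver]\label{thm:main}
Fix $\gamma>0$. After polynomial classical preprocessing of $A_1,\dots,A_m$, a quantum algorithm that is given $b$, $C$ and an $(\eta_0,1/10)$-central point outputs an $\epsilon$-solution in time $O^*(\sqrt{n\T_1\T_2})$.
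\end{theorem}
\begin{proof}
We have $\T_1\le\T_2=O(n\T_1)$. Put $\theta=\min\{1,\sqrt{\T_2/(n\T_1)}\}$ and $\rho=1+\theta$. We maintain $S\succ0$ with $\Delta(S,S_\eta)\le n^{-2}$. The starting point has divergence $O(1)$, so $O(\log n)$ uses of Lemma~\ref{lem:long} establish this invariant.

The invariant puts $S$ within a factor $1+2/n$ of $S_\eta$. By Lemma~\ref{lem:path},
\[
\Delta(S/\sqrt\rho,S_{\rho\eta})\le(1+2/n)(2n+n\theta^2/4)-2n\le4+n\theta^2.
\]
So $O(\log n)$ uses of Lemma~\ref{lem:long} restore the invariant at $\rho\eta$. By Theorem~\ref{thm:newton}, each use costs $O^*(\T_2+(1+n\theta^2)\T_1)=O^*(\T_2)$. We reach $\eta\ge2n/\epsilon$ after $\wt O(1/\theta)$ increases, which gives the stated time.

By \eqref{eq:path}, all slack matrices used are within a factor $\mathrm{poly}(n\eta/\eta_0)$ of $S_{\eta_0}$. So their condition numbers contribute only the logarithms listed in Section~\ref{sec:prelim}.

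At the end, use Lemma~\ref{lem:long} another $O(\log(1/\delta))$ times to reach divergence $\delta^2$. Then solve one Newton system to find the $y$ minimizing $\|S^{-1/2}(S(y)-S)S^{-1/2}\|_F$. This orthogonal projection does not increase the distance to $S_\eta$. Hence $y$ is $(\eta,O(\delta))$-central, and it yields an $\epsilon$-solution.
\end{proof}

\begin{remark}\label{rem:init}
The initialization of \cite[Section~9]{jklps20} supplies a starting point for a modified program. It pads each $A_i$ with two diagonal entries and adds one diagonal constraint matrix. Products with the new matrices reduce to products with the old ones, and the new $\A\A^\top$ takes $O(m^2+n)$ time given the stored Gram matrix and traces. So Theorem~\ref{thm:main} applies to the modified program without further preprocessing.
\end{remark}

\appendix
\section{Well-conditioned SDP instances}

Scale so that $\|\A\|=1$. Let $\eta_1$ be the first number $2^j\eta_0$ that is at least $2n/\epsilon$. Let $\kappa\ge1$ be a known number such that
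\[
H_{\eta'}\succeq\kappa^{-2}\|S_\eta^{-1}\|^2I\qquad\text{for all }\eta,\eta'\in[\eta_0,\eta_1]\text{ with }1/2\le\eta'/\eta\le2.
\]

Equation \eqref{eq:path} gives $\tr(S_\eta^{-1}S_{\eta'})\le3n$, and therefore $\|S_\eta^{-1}\|\|S_{\eta'}\|\le3\kappa(S_\eta)\kappa(S_{\eta'})$. So $\kappa=3\kappa(\A)\max_\eta\kappa(S_\eta)^2$ is always valid. It can be far smaller. In the second example in the appendix of \cite{hjstz22b}, for $\eta\ge1$, we have $\kappa=O(1)$ although $\kappa(S_\eta)=\eta$.

\begin{theorem}\label{thm:well}
In the setting of Theorem~\ref{thm:main}, an $\epsilon$-solution can be found in time $O^*(\sqrt m\,n^2+\kappa^6n^{11/4})$.
\end{theorem}
\begin{proof}
We show how to pass from an $(\eta,1/10)$-central point $y$ to a $(2\eta,\delta)$-central one. Let $s=2\|S(y)^{-1}\|$, so that $\|S_\eta^{-1}\|\le s\le3\|S_\eta^{-1}\|$. Put $u=3\kappa/s$. The definition of $\kappa$ and the bound $H_\eta\preceq\|S_\eta^{-1}\|^2I$ give
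\[
\|S_{2\eta}^{-1}\|\le\kappa s,\qquad H_{\eta'}\succeq u^{-2}I\quad(\eta\le\eta'\le2\eta).
\]
The derivative of the path at $\eta'$ is $-H_{\eta'}^{-1}b$, which has norm at most $u\sqrt n/\eta'$. Hence $\|y-y_{2\eta}\|\le u(\sqrt n\ln2+1/10)\le u\sqrt n$.

\emph{A smooth objective.} Let $a=1/(2\kappa s)$. Let $\psi$ equal $-\log$ on $[a,\infty)$, and its second-order Taylor polynomial at $a$ on $(-\infty,a)$. The function
\[
F(z)=2\eta b^\top z+\tr\,\psi(S(z))
\]
is convex, and its gradient is $\ell$-Lipschitz with $\ell=a^{-2}$. Note that $\ell u^2=36\kappa^4$.

Let $t=\|z-y_{2\eta}\|_{H_{2\eta}}$. If $t\le1/2$, then $S(z)\succeq S_{2\eta}/2\succeq aI$, so $F$ agrees with the barrier objective at $z$. As $x-\log(1+x)\ge x^2/3$ for $|x|\le1/2$, we get $F(z)-F(y_{2\eta})\ge t^2/3$. By convexity the gap is at least $t/6$ when $t\ge1/2$. Therefore
\begin{equation}\label{eq:growth}
F(z)-F(y_{2\eta})\le G\quad\Longrightarrow\quad t\le6\max\{G,\sqrt G\}.
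\end{equation}

\emph{One stage.} Let $T=\Theta(\kappa^2n^{1/4})$ with a large constant, and suppose $\|z_0-y_{2\eta}\|\le D$. Compute $S(z_0)$ and $\nabla F(z_0)$ with two exact products. For $\|z-z_0\|\le D$,
\[
\nabla F(z)=\nabla F(z_0)+\A\vect\bigl(\psi'(S(z_0)+A(z-z_0))-\psi'(S(z_0))\bigr).
\]
Evaluate the two products here by Lemma~\ref{lem:product}(1) with relative error $T^{-2}$, symmetrizing the first result. Since $\psi'$ is $\ell$-Lipschitz, the gradient error is at most $3\ell D/T^2$. Theorem~\ref{thm:agd} then gives a point with gap $O(\ell D^2/T^2)$. The stage takes time
\[
O^*\bigl(\sqrt m\,n^2+T(n^2T^2+n^{9/4})\bigr)=O^*(\sqrt m\,n^2+\kappa^6n^{11/4}).
\]

\emph{Restarts.} The first stage uses $z_0=y$ and $D=u\sqrt n$, and reaches gap at most $\sqrt n$. Given a point with gap at most $G\le\sqrt n$, \eqref{eq:growth} allows $D=6u\max\{G,\sqrt G\}$. Then $\ell D^2=O(\kappa^4\sqrt n\,G)$, so the next stage reaches gap $G/2$. After $O(\log(n/\delta))$ stages, \eqref{eq:growth} gives $t\le\delta$. There are $\wt O(1)$ doublings of $\eta$.
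\end{proof}

With ordinary products in place of quantum ones, the same proof gives a classical algorithm using $\wt O(\kappa^2n^{1/4})$ products and diagonalizations. We finish by showing that the standard data structure cannot give a sublinear bound.

\begin{theorem}\label{thm:lower}
There are SDPs with $m=n(n+1)/2$, an explicit starting point, and $\kappa(\A),\kappa(S_\eta),\kappa(H_\eta)=O(1)$ for all $\eta$, with the following property. Given the data structure of \cite{kp17}, finding $y$ with $S(y)\succeq-n^{-4}I$ and $b^\top y\le\mathrm{OPT}+n^{-4}$ requires $\Omega(n^4)$ quantum queries.
\end{theorem}
\begin{proof}
Identify symmetric matrices with $\R^m$ using the normalized symmetric matrix units. Choose disjoint sets $I_1,I_2$ of $k=\Theta(n^2)$ off-diagonal coordinates. For $M\in\{\pm1\}^{k\times k}$, let $E$ map coordinates $I_2$ to coordinates $I_1$ by $M/(2k)$, and let it be zero elsewhere. Then $\|E\|\le1/2$ and $E^2=0$.

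Set $A(y)=y+Ey$. Let $b$ represent the identity matrix, and let $C$ be the all-ones vector $v$ on $I_2$. Then $b^\top y=\tr S(y)$, so $S_\eta=I/\eta$, $\kappa(\A)\le3$ and $\kappa(H_\eta)\le9$. The point $b/\eta_0$ is $(\eta_0,1/10)$-central for $\eta_0=1/(10n)$. The optimum is $y^*=C-EC$, which equals $-Mv/(2k)$ on $I_1$.

An output as in the statement has $\|S(y)\|_F\le(2n+1)n^{-4}$. So $\|y-y^*\|<1/(4k)$ for large $n$, and rounding gives $Mv$. This reveals the parity of the number of negative entries of $M$, which requires $\Omega(k^2)$ queries to $M$ \cite{bbcmw01}. Internal nodes of the data structure depend only on absolute values, and each leaf holds one entry. So each query to it is simulated by $O(1)$ queries to $M$.
\end{proof}

The same instances, with $M$ and $v$ Boolean and $v$ supplied online, compute $Mv$ and have $\kappa=O(1)$. Under the online matrix-vector conjecture \cite{hkns15}, classical algorithms therefore need time $n^{4-o(1)}$ on them even after polynomial preprocessing. Theorem~\ref{thm:well} solves them in time $O^*(n^3)$.

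\end{document}
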